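\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Unbiased and Minimax Stein Estimation\\ for the Fisher-Bingham Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
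Fischer, Gaunt and Swan proved that their Stein estimator of the Fisher-Bingham parameters $(\mu,A)$ is consistent when the dimension $d$ and the parameters are fixed. We determine exactly when consistent estimation is possible if both may grow. A closed-form correction makes the Stein estimator unbiased from a sample size of order $d$, although there are about $d^2/2$ parameters. If $\mu$ and the eigenvalues of $A$ are bounded by $\kappa\ge d$ and $n\gtrsim\kappa+\kappa^2/d^2$, an average of corrected estimators has mean squared error of order at most $(\kappa^3+\kappa^4/d^2)/n$ for $\mu$ and $(\kappa^2d^2+\kappa^4/d^2)/n$ for $A$. Both rates are minimax up to absolute constants. The estimator is uniformly consistent in relative error if $n/(\kappa+\kappa^2/d^2)\to\infty$, and otherwise no estimator is. It involves no normalising constant and no tuning parameter.
\end{abstract}

\section{Introduction}

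Data on the unit sphere $\Sph=\{x\in\R^d: x^\top x=1\}$, $d\ge2$, were first studied for $d=2$ and $d=3$; see the monograph \cite{MJ}. They now also arise as normalised representations in machine learning \cite{CT,FGS}, where the dimension can be large and the observations strongly concentrated. A basic model for such data is the \emph{Fisher-Bingham} family, with density
\[
p_\theta(x)\propto\exp\big(\mu^\top x+x^\top Ax\big),\quad x\in\Sph,
\]
where $\theta=(\mu,A)$, $\mu\in\R^d$ and $A$ is symmetric. The case $A=0$ is the \emph{von Mises-Fisher} (vMF) distribution.

Likelihood methods for this family require numerical evaluation of the normalising constant \cite{CT,KWo}. Score matching \cite{Hyv,MKL} and Stein's method of moments \cite{Ebner} avoid it. With $\nabla$ and $\Delta$ the gradient and the Laplacian of the sphere, the Stein operator
\[
\mathcal{A}_\theta f=\Delta f+(\nabla\log p_\theta)^\top\nabla f
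\]
satisfies $\E[\mathcal{A}_\theta f(X)]=0$ for $X\sim p_\theta$ and smooth $f$. Fischer, Gaunt and Swan \cite{FGS} solve the empirical versions of these identities, which are linear in $\theta$. They prove that, under an invertibility assumption, the solution eventually exists and is strongly consistent for fixed $d$ and $\theta$ \cite[Theorem 2.2]{FGS}. This leaves open how many observations are needed. The question matters even for $d=3$, where they report an error of more than $100$ in a parameter of size $40$ with $1000$ observations \cite[Remark 2.3]{FGS}.

In this paper we answer the question up to absolute constants, jointly in the sample size, the dimension and the concentration. To do so we apply the Stein identity to the whole sample at once. A smooth tangent vector field $U$ on the product manifold $(\Sph)^n$ satisfies
\begin{equation}\label{eq:product}
\E\big[\mathcal{A}^{(n)}_\theta U\big]=0,\qquad
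\mathcal{A}^{(n)}_\theta U=\dv U+\sum_{i=1}^n U_i^\top\nabla\log p_\theta(X_i),
\end{equation}
and here the test function may depend on all the data. We choose $U$ so that the last sum is a prescribed coordinate of $\theta$. Then $-\dv U$ is an unbiased estimator of that coordinate. This choice of $U$ is the one used in Malliavin's integration by parts formula \cite[Section 2.1]{Nualart} and in Rugh's formula for the temperature of a Hamiltonian system \cite{Rugh}. Our contribution is its sharp finite-sample analysis for the Fisher-Bingham family, together with matching lower bounds.

In Section \ref{sec:FB} we define the estimators and state the upper bounds. In Section \ref{sec:vMF} we show, by perturbing a vMF distribution, that they cannot be improved. The proofs are in Appendix \ref{app}.

\section{Fisher-Bingham distribution}\label{sec:FB}

Adding a multiple of $I_d$ to $A$ does not change $p_\theta$. We use the rotation invariant normalisation $\tr A=0$; the one in \cite{FGS} is recovered by subtracting $A_{dd}I_d$. Let $\Q$ be the space of functions
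\[
f(x)=b^\top x+x^\top Bx,\qquad b\in\R^d,\quad B=B^\top,\quad\tr B=0,
\]
on $\Sph$, with the Euclidean norm $\|f\|^2=|b|^2+\|B\|_F^2$ and inner product $\langle\cdot,\cdot\rangle$. Its dimension is $N=d+d(d+1)/2-1$. We identify $\theta=(\mu,A)$ with the function $\mu^\top x+x^\top Ax$ in $\Q$. For $\kappa\ge d$ we put
\[
\Theta_\kappa=\{\theta\in\Q:\ |\mu|\le\kappa,\ \|A\|_{\op}\le\kappa\},\qquad n_*=\kappa+\frac{\kappa^2}{d^2}.
\]

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p_\theta$. Define the symmetric operator $\Gamma_n$ on $\Q$ by
\[
\langle f,\Gamma_nh\rangle=\sum_{i=1}^n\nabla f(X_i)^\top\nabla h(X_i).
\]
When it is invertible, choose a basis $\varphi_1,\dots,\varphi_N$ of $\Q$ with $\langle\varphi_a,\Gamma_n\varphi_c\rangle=\mathbf 1_{a=c}$. The test functions recommended in \cite{FGS} span $\Q$ up to constants, so the Stein estimator proposed there is
\[
\hat\theta_n=-\sum_{c=1}^N\varphi_c\sum_{i=1}^n\Delta\varphi_c(X_i).
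\]
It coincides with the score matching estimator for the full family.

For $\ell\in\Q$ consider the vector field
\begin{equation}\label{eq:U}
U^\ell=\big(\nabla f(X_1),\dots,\nabla f(X_n)\big),\qquad f=\Gamma_n^{-1}\ell .
\end{equation}
Then $\mathcal{A}^{(n)}_\theta U^\ell=\dv U^\ell+\langle\ell,\theta\rangle$. We define $\tilde\theta_n$ as the value of $\theta$ for which this vanishes for every $\ell$. Computing the divergence (see Appendix \ref{app}) gives
\begin{equation}\label{eq:tilde}
\tilde\theta_n=\hat\theta_n+\sum_{c=1}^N\varphi_c\sum_{i=1}^n\sum_{a=1}^N\big[\nabla\varphi_a^\top\nabla\big(\nabla\varphi_a^\top\nabla\varphi_c\big)\big](X_i),
\end{equation}
where the $\varphi_a$ are differentiated as fixed polynomials. With $\tilde\theta_m$ computed from the first $m$ observations, we also set
\[
\bar\theta_n=(\bar\mu_n,\bar A_n)=\frac1{\lceil n/2\rceil}\sum_{m=\lfloor n/2\rfloor+1}^n\tilde\theta_m .
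\]
None of these estimators uses $\kappa$.

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $d\ge2$, $\kappa\ge d$ and $\theta\in\Theta_\kappa$.
\begin{itemize}
\item[(i)] If $n\ge Cd$, then $\hat\theta_n$, $\tilde\theta_n$ and $\bar\theta_n$ exist almost surely, and $\E\tilde\theta_n=\E\bar\theta_n=\theta$.
\item[(ii)] If $n\ge Cn_*$, then
\begin{equation}\label{eq:rates}
\E|\bar\mu_n-\mu|^2\le\frac Cn\Big(\kappa^3+\frac{\kappa^4}{d^2}\Big),\qquad
\E\|\bar A_n-A\|_F^2\le\frac Cn\Big(\kappa^2d^2+\frac{\kappa^4}{d^2}\Big).
\end{equation}
\item[(iii)] If $n\ge C\kappa^2/d$, then \eqref{eq:rates} also holds for $\tilde\theta_n$.
\item[(iv)] If $n\ge Cn_*$, then $\E\|\hat\theta_n-\tilde\theta_n\|^2\le C\kappa^6/n^2$ and $\E\|\hat\theta_n-\theta\|^2\le C\kappa^7/(d^3n)$.
\end{itemize}
\end{Theorem}

Nothing is assumed about $\theta$ beyond its size. In particular, $p_\theta$ may have two well separated modes with arbitrary weights. For $\kappa\asymp d$, the theorem needs $n\gtrsim d$ and gives the rates $d^3/n$ and $d^4/n$. For fixed $d$, it needs $n\gtrsim\kappa^2$ and gives the rate $\kappa^4/n$. In both regimes (iii) shows that no averaging is required. Whether averaging can be dropped for $n_*\ll n\ll\kappa^2/d$ we do not know.

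We now compare with other results in the literature. Consistency and asymptotic normality of score matching on manifolds, for a fixed model, go back to \cite{MKL}. The asymptotic covariance of score matching is compared with that of maximum likelihood in \cite{KHR}, and is bounded polynomially for a class of Euclidean exponential families in \cite{Pab}. The papers \cite{KWa,NY1,NY2} study how to lower the asymptotic variance of Stein estimators and when they are efficient. All of these results let $n\to\infty$ with the model fixed. Non-asymptotic bounds for score matching, with polynomial dependence on the dimension, are proved in \cite{Sme} for structure learning in polynomial exponential families with unbounded support. We are not aware of earlier minimax rates for the Fisher-Bingham family in terms of $d$ and $\kappa$. Finally, the vMF concentration $|\mu|$ has no unbiased estimator \cite{JJP}. This is compatible with (i), which concerns the natural parameter.

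\begin{Remark}
Parts (iii) and (iv) show that the uncorrected estimator of \cite{FGS} attains both rates in \eqref{eq:rates} once $n\gtrsim\kappa^3$. For $\kappa\asymp d$ it attains the rate for $A$ as soon as $n\gtrsim d$. For fixed $d$ and $\theta$, the operator $\Gamma_n/n$ converges almost surely to a positive definite limit, and inequality \eqref{eq:diff} below gives $\tilde\theta_n-\hat\theta_n=O(1/n)$ almost surely. So $\tilde\theta_n$ and $\bar\theta_n$ are strongly consistent, and $\tilde\theta_n$ has the same limit law as $\hat\theta_n$.
\end{Remark}

\section{von Mises-Fisher distribution}\label{sec:vMF}

Fisher-Bingham parameters are hardest to estimate near a concentrated vMF distribution. Take $\mu=(\kappa/2)e_1$ and $A=0$, and let $m$ be the mean of the first coordinate. Then $x_1-m$ is of order $\sqrt d/\kappa$, and each other coordinate is of order $\kappa^{-1/2}$. The functions
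\[
(x_1-m)^2,\qquad (x_1-m)x_j,\qquad x_jx_k\qquad(j,k\ge2)
\]
therefore have small variances, although their coefficients are of order one. They produce the terms $\kappa^4/d^2$, $\kappa^3$ and $\kappa^2d^2$, respectively.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $d\ge2$, $\kappa\ge d$, $n\ge1$ and all estimators $\mu_n^\circ$ and $A_n^\circ$,
\[
\sup_{\theta\in\Theta_\kappa}\E|\mu_n^\circ-\mu|^2\ge c\,\frac{\kappa^3+\kappa^4/d^2}{\max(n,n_*)},\qquad
\sup_{\theta\in\Theta_\kappa}\E\|A_n^\circ-A\|_F^2\ge c\,\frac{\kappa^2d^2+\kappa^4/d^2}{\max(n,n_*)}.
\]
\end{Theorem}

Since $\kappa^3+\kappa^4/d^2=\kappa^2n_*$ and the estimator $0$ has risk at most $\kappa^2$, the minimax risk for $\mu$ is of order $\kappa^2\min(1,n_*/n)$ at every sample size. On $\Theta_\kappa$ the largest values of $|\mu|^2$ and $\|A\|_F^2$ are of order $\kappa^2$ and $d\kappa^2$. Measuring errors on this scale, the two theorems give the following sharp form of the consistency theorem of \cite{FGS}.

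\begin{Corollary}
Let $d=d_n\ge2$ and $\kappa=\kappa_n\ge d_n$ be arbitrary sequences. There are estimators with
\[
\sup_{\theta\in\Theta_\kappa}\E\bigg[\frac{|\mu_n^\circ-\mu|^2}{\kappa^2}+\frac{\|A_n^\circ-A\|_F^2}{d\kappa^2}\bigg]\longrightarrow0
\]
if and only if $n/(\kappa+\kappa^2/d^2)\to\infty$. In that case $\bar\theta_n$ has this property.
\end{Corollary}

\begin{Remark}
In the example of \cite[Remark 2.3]{FGS}, where $\mu=40e_1$ and $A=0$, the errors in $\mu_1$ and $A_{11}$ are $114.2$ and $-61.3$. Their ratio is close to $-2m$ with $m=0.975$, so the error lies essentially along $(x_1-m)^2$. The proof of Theorem \ref{thm:lower} shows that every estimator has difficulty in this direction. Our results concern orders of magnitude, and we have not tried to optimise the constants.
\end{Remark}

\appendix
\section{Proofs}\label{app}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for the Euclidean norm of a vector or an array. Let $P_x=I_d-xx^\top$. The spherical gradient, Hessian and Laplacian of $f\in\Q$ are
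\begin{gather*}
\nabla f(x)=P_x(b+2Bx),\qquad H_f(x)=2P_xBP_x-(b^\top x+2x^\top Bx)P_x,\\
\Delta f(x)=-(d-1)b^\top x-2d\,x^\top Bx .
\end{gather*}
Hence $|\nabla f|\le3\|f\|$ and $\|H_f\|_\op\le|b|+4\|B\|_\op\le5\|f\|$.

Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $x^\perp$, and let $\partial_j$ be the derivative along $u_j$. For a polynomial map $F$, let $\partial F$ be its Jacobian multiplied by $P_x$. This is again a polynomial map, and $|\partial F|^2=\sum_j|\partial_jF|^2$. As a map into $\R^d$, the gradient satisfies
\begin{equation}\label{eq:dgrad}
\partial_j\nabla f=H_fu_j-(u_j^\top\nabla f)\,x ,
\end{equation}
so it is $C\|f\|$-Lipschitz on the sphere.

In the three lemmas below, $\kappa\ge d$ and $\theta\in\Theta_\kappa$. The first removes multimodality by conditioning on a noisy copy of the observation, as in the proximal sampler \cite{LST}. Its part (b) is a Markov-Bernstein inequality; see \cite{Kosov} and the references there for inequalities of this kind. We use two results of Carbery and Wright \cite{CW} on a polynomial $g$ of degree at most $k$ under a log-concave probability measure. First, the norms $\|g\|_p$ and $\|g\|_q$, $0<p,q<\infty$, are comparable, with constants depending only on $k,p,q$. Second, if $g\ne0$, then $\Prob(|g|\le\varepsilon\|g\|_2)\le C_k\varepsilon^{1/k}$.

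\begin{Lemma}\label{lem:mix}
The law $p_\theta$ is a mixture of probability measures $\nu$ on $\Sph$ with the following properties. Here $\|\cdot\|_p$ is the norm of $L^p(\nu)$, $1\le p<\infty$, $F$ is a vector-valued polynomial of degree at most $k$, and constants depend only on $k$ and $p$.
\begin{itemize}
\item[(a)] $\|F\|_p\lesssim\|F\|_1$.
\item[(b)] $\|\partial F\|_2\lesssim\sqrt\kappa\,\|F\|_2$.
\item[(c)] $\|g-\E_\nu g\|_p\lesssim\kappa^{-1/2}$ for every real $1$-Lipschitz $g$, and $\|X-x_0\|_p\lesssim\sqrt{d/\kappa}$ for some $x_0\in\Sph$.
\item[(d)] $\nu(|g|\le\varepsilon\|g\|_2)\lesssim\varepsilon^{1/8}$ for every nonzero $g\in\Q$ and $\varepsilon>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $a\in\Sph$ and $y\in a^\perp$ put $\rho=1+|y|^2$ and $\Phi_a(y)=2(a+y)/\rho-a$. This inverse stereographic projection is conformal with factor $2/\rho$. Its first and second directional derivatives are bounded by absolute constants. So there is an absolute $C_0\ge1$ such that the gradient and the Hessian of $\theta\circ\Phi_a$ have (operator) norm at most $C_0\kappa$.

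Given $X\sim p_\theta$, draw a centred Gaussian vector $Z$ in $X^\perp$ with covariance $(2C_0\kappa)^{-1}I$ and put $a=\Phi_X(Z)$. By rotation invariance, the density of $a$ given $X=x$ is a function of $a^\top x$, and is thus symmetric in $a$ and $x$. By Bayes' formula, the law $\nu$ of $X$ given $a$ is the law of $\Phi_a(Y)$, where $Y$ has density proportional to $e^{-V}$ and
\[
V(y)=C_0\kappa|y|^2-\theta(\Phi_a(y)),\qquad \kappa I\preceq\nabla^2V\preceq3C_0\kappa I .
\]
In this proof $\nabla$ is the Euclidean gradient in $y$. The identity $\E[Y^\top\nabla V]=d-1$ gives $2\E|Y|^2\le1+\E|Y|$, so $\E|Y|^2\le1$. By \cite{CW}, every moment of $\rho$ is bounded.

Take $k\ge1$. The map $\tilde F=\rho^k\,F\circ\Phi_a$ is a polynomial in $y$ of degree at most $2k$. Applying \cite{CW} to $|\tilde F|^2$ gives
\begin{equation}\label{eq:lift}
\|F\|_p\le\|\tilde F\|_p\lesssim\|\tilde F\|_1\le\|\rho^k\|_2\|F\|_2\lesssim\|F\|_2 .
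\end{equation}
The case $p=4$ and H\"older's inequality give $\|F\|_2\lesssim\|F\|_1$, which proves (a).

For (b), we claim that $\E|\nabla g|^2\le3C_0\kappa j\Var g$ for polynomials $g(y)$ of degree at most $j$. This is clear for $j=0$. Let $\mathcal L=\Delta-\nabla V^\top\nabla$. Bochner's identity \cite{BGL} and the claim for the partial derivatives of $g$ give
\[
\E(\mathcal Lg)^2=\E|\nabla^2g|^2+\E[\nabla g^\top\nabla^2V\nabla g]\le3C_0\kappa j\,\E|\nabla g|^2 .
\]
Since $\E|\nabla g|^2=-\E[(g-\E g)\mathcal Lg]$, the claim follows by the Cauchy-Schwarz inequality. Now
$|\partial F|\circ\Phi_a=\frac\rho2|\nabla(\rho^{-k}\tilde F)|\lesssim|\nabla\tilde F|+|\tilde F|$,
so the claim and \eqref{eq:lift} prove (b).

Part (c), with $x_0=\Phi_a(\E Y)$, follows from Gaussian concentration for measures with $\nabla^2V\succeq\kappa I$ \cite{BGL}, because $\Phi_a$ is $2$-Lipschitz and $\E|Y-\E Y|^2\le d/\kappa$. On the event in (d), either $\rho^2>\varepsilon^{-1/2}$ or $|\tilde g|\le\varepsilon^{1/2}\|\tilde g\|_2$, where $\tilde g$ has degree at most $4$. Markov's inequality and \cite{CW} finish the proof.
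\end{proof}

We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of a symmetric operator on $\Q$. The next lemma is based on the small-ball method \cite{KM}. A direct application would need $n\gtrsim d^2$. We reach $n\gtrsim d$ by testing the gradient against Gaussian vectors, which leaves a class with $O(d)$ parameters.

\begin{Lemma}\label{lem:gram}
Put $\gamma_1=d^2/\kappa^3$, $\gamma_2=d/\kappa^2$ and $\gamma_{4d}=1/\kappa$. If $n\ge Cd$, the event
\[
G_n=\big\{\lambda_r(\Gamma_n)\ge cn\gamma_r\ \text{ for all } r\in\{1,2,4d\}\text{ with }r\le N\big\}
\]
has probability at least $1-e^{-cn}$, and $\E[\lambda_1(\Gamma_n)^{-14}]\le C\kappa^C$.
\end{Lemma}

\begin{proof}
\emph{Step 1: one observation.} Fix a component $\nu$ and put $Q(f)=\E_\nu|\nabla f|^2$. By \eqref{eq:dgrad} and Lemma \ref{lem:mix}(b),
\begin{equation}\label{eq:BM}
\E_\nu|H_f|^2\lesssim\kappa Q(f).
\end{equation}
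Let $f'=\Delta f/d$ and $f''=\Delta f'/d$, which lie in $\Q$. Since $(\Delta f)^2\le d|H_f|^2$, we obtain in turn from \eqref{eq:BM}, Lemma \ref{lem:mix}(b) and \eqref{eq:BM} that
\begin{equation}\label{eq:chain}
\E_\nu f'^2\lesssim\frac\kappa dQ(f),\qquad Q(f')\lesssim\frac{\kappa^2}dQ(f),\qquad\E_\nu f''^2\lesssim\frac{\kappa^3}{d^2}Q(f).
\end{equation}

Fix $x$. Let $s_1=b^\top x$ and $s_2=x^\top Bx$, and let $B^\circ$ be the traceless part of $P_xBP_x$ as an operator on $x^\perp$. Then $(s_1,s_2,P_xb,P_xBx,B^\circ)$ are linear coordinates on $\Q$, and
\[
\|f\|^2=s_1^2+\tfrac d{d-1}s_2^2+|P_xb|^2+2|P_xBx|^2+|B^\circ|^2 .
\]
With $\tau=1-1/d$, we have at $x$ that $|B^\circ|\le|H_f|$ and
\[
\nabla f=P_xb+2P_xBx,\quad-\nabla f'=\tau P_xb+4P_xBx,\quad-f'=\tau s_1+2s_2,\quad f''=\tau^2s_1+4s_2 .
\]
These two $2\times2$ systems have determinants at least $3/2$. Define subspaces of $\Q$ by
\[
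L_1(x)=\{0\},\quad L_2(x)=\{B^\circ=0,\ P_xb=P_xBx=0,\ f'(x)=0\},\quad L_{4d}(x)=\{B^\circ=0\}.
\]
Then $\dim L_r(x)\le r/2$. The squared distance from $f$ to $L_{4d}(x)$ is at most $|H_f|^2$. For $L_2(x)$ it is at most $C(|H_f|^2+|\nabla f|^2+|\nabla f'|^2+f'^2)$, and for $L_1(x)$ the same holds with $f''^2$ added. As $\kappa\ge d$, \eqref{eq:BM} and \eqref{eq:chain} give
\begin{equation}\label{eq:Q}
Q(f)\gtrsim\gamma_r\,\E_\nu\dist^2(f,L_r(X)),\qquad r\in\{1,2,4d\}.
\end{equation}

Let $f_1,\dots,f_r$ be orthonormal. The numbers $\dist^2(f_j,L_r(x))$ lie in $[0,1]$ and their sum is at least $r/2$. Hence $Q(f_j)\gtrsim\gamma_r$ for at least a quarter of the indices $j$. By Lemma \ref{lem:mix}(a) and the Paley-Zygmund inequality, $\nu(|\nabla f_j|^2\ge Q(f_j)/2)\ge c$. Averaging over $\nu$ gives, for $X\sim p_\theta$,
\begin{equation}\label{eq:smallball}
\frac1r\sum_{j=1}^r\Prob\big(|\nabla f_j(X)|^2\ge c\gamma_r\big)\ge c .
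\end{equation}

\emph{Step 2: uniformity.} For $\zeta,\zeta'\in\R^d$ let
\[
W(x)=(\zeta^\top x)\,\zeta'^\top(b+2Bx)-(\zeta'^\top x)\,\zeta^\top(b+2Bx).
\]
The set $\{x:W(x)^2>t^2\}$ is defined by one polynomial inequality of bounded degree with the $4d+3$ real parameters $\zeta,\zeta',B\zeta,B\zeta',b^\top\zeta,b^\top\zeta',t$. A class of this form has VC dimension at most a constant times the number of parameters \cite{GJ}. Fix $\varepsilon>0$. By the VC inequality \cite[Chapter 8]{Ver} and the bounded differences inequality, with probability at least $1-e^{-2n\varepsilon^2}$ the empirical and true probabilities of all these sets differ by at most $C\sqrt{d/n}+\varepsilon$.

On this event, integrate over independent standard Gaussian vectors $\zeta,\zeta'$. Replacing $b+2Bx$ by $\nabla f(x)$ does not change $W(x)$, and $\nabla f(x)\perp x$. Thus $W(x)$ has the law of $|\nabla f(x)|(Z_1Z_2-Z_3Z_4)$ with independent standard normal $Z_i$. Put $\chi(s)=\Prob(s|Z_1Z_2-Z_3Z_4|>1)$. We obtain, simultaneously for all $f\in\Q$ and $t>0$,
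\[
\frac1n\sum_{i=1}^n\chi\big(|\nabla f(X_i)|/t\big)\ge\E\chi\big(|\nabla f(X)|/t\big)-C\sqrt{d/n}-\varepsilon .
\]
The function $\chi$ is increasing, positive on $(0,\infty)$, and at most $2s^2$. Take $t^2=\gamma_r$, a small absolute $\varepsilon$, and $n\ge Cd$. By \eqref{eq:smallball}, $r^{-1}\sum_j\langle f_j,\Gamma_nf_j\rangle\gtrsim n\gamma_r$ for all orthonormal $f_1,\dots,f_r$. Choosing the first $r$ eigenvectors of $\Gamma_n$ proves the first assertion.

\emph{Step 3: negative moments.} For $j<k$ let $\Omega_{jk}=x_j\,\partial/\partial x_k-x_k\,\partial/\partial x_j$. These generators of rotations are skew-symmetric operators on $\Q$, and $\sum_{j<k}\Omega_{jk}^2=\Delta$. Therefore
\begin{equation}\label{eq:rot}
\sum_{j<k}\|\Omega_{jk}f\|^2=-\langle f,\Delta f\rangle\ge\|f\|^2,\qquad\text{while}\qquad\sum_{j<k}(\Omega_{jk}f)(x)^2=|\nabla f(x)|^2 .
\end{equation}
The function $\Omega_{jk}f$ depends only on $b_j,b_k,Be_j,Be_k$, so $\Omega_{jk}\Q$ has dimension $q\le2d+2$. For a unit vector $g\in\Q$, Lemma \ref{lem:mix}(b) and \eqref{eq:Q} give $\E_\nu g^2\gtrsim Q(g)/\kappa\gtrsim\kappa^{-4}$. By Lemma \ref{lem:mix}(d), $\Prob(|g(X)|\le\varepsilon)\lesssim(\kappa^2\varepsilon)^{1/8}$.

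Consider the $q\times q$ matrix whose rows are the evaluations at $X_1,\dots,X_q$ of an orthonormal basis of $\Omega_{jk}\Q$. We use the distance argument of \cite{RV}. If its least singular value is at most $\varepsilon$, then some row $i$ is within $\sqrt q\,\varepsilon$ of the span of the others. This distance is at least $|g(X_i)|$ for a unit vector $g$ determined by the other rows. A union bound over $i,j,k$ and \eqref{eq:rot} give $\Prob(\lambda_1(\Gamma_{2d+2})\le\varepsilon^2)\le C\kappa^4\varepsilon^{1/8}$. Using $240$ disjoint blocks of observations, we get $\Prob(\lambda_1(\Gamma_n)\le t)\le C\kappa^{960}t^{15}$ for all $t>0$. Integration finishes the proof.
\end{proof}

The third lemma will control the derivative of $U^\ell$ with respect to one observation. It allows this observation to have high leverage, as happens when it is alone in a mode of small weight.

\begin{Lemma}\label{lem:one}
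Let $\Gamma$ be a fixed positive definite operator on $\Q$, and put $|h|_\Gamma^2=\langle h,\Gamma h\rangle$ and
\[
R=1+\frac1{\kappa\lambda_1(\Gamma)}+\frac d{\kappa\lambda_2(\Gamma)},\qquad
|z|_x^2=\min_{h\in\Q}\big\{|h|_\Gamma^2+|z+\nabla h(x)|^2\big\},\quad z\in\R^d .
\]
Fix $g\in\Q$. Let $\delta(x)=|\nabla g(x)|_x^2$, let $h_x$ attain this minimum, and put $f_x=g+h_x$. Then, for $X\sim p_\theta$,
\[
\E\sum_{j}\big|H_{f_X}(X)u_j\big|_X^2\lesssim\kappa R^6\,\E\delta(X).
\]
\end{Lemma}

\begin{proof}
It suffices to prove this under each component $\nu$. Note that $|\cdot|_x$ is a Euclidean norm with $|z|_x\le|z|$. Let $\psi$ be an eigenvector for $\lambda_1$ with $|\psi|_\Gamma=1$. Then
\begin{equation}\label{eq:sizes}
\|\psi\|^2\le\kappa R,\qquad\|h\|^2\le(\kappa R/d)\,|h|_\Gamma^2\quad\text{for }h\perp\psi .
\end{equation}
Define $[z]_x$ like $|z|_x$, but with the minimum restricted to $h\perp\psi$. Then $|z|_x^2=\min_{\alpha\in\R}\{\alpha^2+[z+\alpha\nabla\psi(x)]_x^2\}$. Let $x_0$ be as in Lemma \ref{lem:mix}(c). Since $\nabla h$ is $C\|h\|$-Lipschitz, \eqref{eq:sizes} gives
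\[
\omega^{-1}[z]_{x_0}\le[z]_x\le\omega[z]_{x_0},\qquad\omega=1+C\sqrt{\kappa R/d}\,|x-x_0|,\qquad\|\omega\|_p\lesssim\sqrt R .
\]
Write $[z]_{x_0}=|Mz|$ with a fixed matrix $M$, $\|M\|_\op\le1$. Define the polynomial maps
\[
v=M\nabla\psi,\qquad w=M\nabla g,\qquad F=(w,\ v\wedge w),
\]
where the exterior product has norm $|v\wedge w|^2=|v|^2|w|^2-(v^\top w)^2$. Their degrees are at most $6$. Up to a factor between $\omega^{-2}$ and $\omega^2$, the quantity $|z|_x^2$ equals
\begin{equation}\label{eq:wedge}
\min_\alpha\big\{\alpha^2+|Mz+\alpha v|^2\big\}=\frac{|Mz|^2+|v\wedge Mz|^2}{1+|v|^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:delta}
\omega^{-2}\delta\le\frac{|F|^2}{1+|v|^2}\le\omega^2\delta .
\end{equation}

Fix $x$ and write $h_x=\alpha\psi+h$ with $h\perp\psi$. Then $\delta=\alpha^2+|h|_\Gamma^2+|\nabla f_x(x)|^2$, so $\alpha^2+|w+\alpha v|^2\le\omega^2\delta$. By \eqref{eq:dgrad}, with $\alpha$ and $h$ held fixed,
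\[
H_{f_x}u_j=\big(\partial_j\nabla g+\alpha\,\partial_j\nabla\psi\big)+\big(\partial_j\nabla h+(u_j^\top\nabla f_x)x\big).
\]
The squared norms of the second bracket sum to at most $C(d\|h\|^2+\delta)\lesssim\kappa R\delta$. The matrix $M$ maps the first bracket to $z_j=\partial_jw+\alpha\,\partial_jv$, and
\[
v\wedge z_j=\partial_j(v\wedge w)-\partial_jv\wedge(w+\alpha v).
\]
Hence $|z_j|^2+|v\wedge z_j|^2\le2|\partial_jF|^2+2\omega^2\delta|\partial_jv|^2$. With \eqref{eq:wedge} and \eqref{eq:delta} this gives
\begin{equation}\label{eq:pointwise}
\sum_j|H_{f_x}u_j|_x^2\lesssim\kappa R\delta+\frac{\omega^2|\partial F|^2}{1+|v|^2}+\frac{\omega^6|\partial v|^2|F|^2}{(1+|v|^2)^2}.
\end{equation}

Put $\sigma^2=1+\|v\|_2^2$. The function $|v|$ is $C\sqrt{\kappa R}$-Lipschitz by \eqref{eq:sizes}. So $\eta=\big||v|-\E_\nu|v|\big|$ satisfies $\|\eta\|_p\lesssim\sqrt R$ by Lemma \ref{lem:mix}(c). Since $\sigma\le1+\|\eta\|_2+\eta+|v|$ pointwise, it follows that $\|(1+|v|^2)^{-1}\|_p\lesssim R/\sigma^2$. Parts (a) and (b) of Lemma \ref{lem:mix} give
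\[
\|F\|_p\lesssim\|F\|_2,\qquad\|\partial F\|_p\lesssim\sqrt\kappa\,\|F\|_2,\qquad\|\partial v\|_p\lesssim\sqrt\kappa\,\sigma .
\]
By H\"older's inequality, the last two terms of \eqref{eq:pointwise} have expectation at most $C\kappa R^5\|F\|_2^2/\sigma^2$. Finally, by Lemma \ref{lem:mix}(a) and \eqref{eq:delta},
\[
\|F\|_2\lesssim\|F\|_1\le(\E_\nu\delta)^{1/2}\,\|\omega\|_4\,\big\|(1+|v|^2)^{1/2}\big\|_4\lesssim\sqrt R\,\sigma\,(\E_\nu\delta)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Formula \eqref{eq:tilde} and part (i).} For $n\ge Cd$, Lemma \ref{lem:gram} shows that $\Gamma_n$ is almost surely invertible. Fix $\ell$, and let $U=U^\ell$ and $f=\Gamma_n^{-1}\ell=\sum_c\langle\ell,\varphi_c\rangle\varphi_c$ be as in \eqref{eq:U}. Differentiating $\Gamma_nf=\ell$ shows that, when $X_i$ moves in the direction $u_j$, the derivative of $f\in\Q$ is
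\begin{equation}\label{eq:df}
-\sum_a\varphi_a\,\partial_j\big(\nabla\varphi_a^\top\nabla f\big)(X_i).
\end{equation}
Therefore $\dv U=\sum_i\big[\Delta f-\sum_a\nabla\varphi_a^\top\nabla(\nabla\varphi_a^\top\nabla f)\big](X_i)$, which is \eqref{eq:tilde}.

By definition $\mathcal{A}_\theta^{(n)}U=\langle\ell,\theta-\tilde\theta_n\rangle$. Besides \eqref{eq:product}, smooth vector fields satisfy the integrated Bochner identity
\[
\E\big(\mathcal{A}_\theta^{(n)}U\big)^2=\E\Big[\tr\big((\nabla U)^2\big)+(d-2)|U|^2-\sum_iU_i^\top H_\theta(X_i)U_i\Big].
\]
Here $\nabla U$ is the covariant derivative and $d-2$ is the Ricci curvature of $(\Sph)^n$. To apply both identities to our field, replace $\Gamma_n$ by $\Gamma_n+\varepsilon I$. The resulting smooth fields and their derivatives converge almost surely as $\varepsilon\to0$. They are bounded by a multiple of $1+\lambda_1(\Gamma_n)^{-2}$, which is square integrable by Lemma \ref{lem:gram}. Dominated convergence proves (i). Since $\|H_\theta\|_\op\le5\kappa$, it also gives
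\begin{equation}\label{eq:var}
\E\langle\ell,\tilde\theta_n-\theta\rangle^2\le\E|\nabla U|^2+6\kappa\,\E\Psi_n,\qquad\Psi_n=|U|^2=\langle\ell,\Gamma_n^{-1}\ell\rangle .
\end{equation}

\emph{The derivative of $U$.} Condition on $X_1,\dots,X_{n-1}$, and use the notation of Lemma \ref{lem:one} with $\Gamma=\Gamma_{n-1}$, $g=\Gamma_{n-1}^{-1}\ell$, $x=X_n$ and $R=R_{n-1}$. The normal equation for $h_x$ is $\Gamma_n(g+h_x)=\ell$. Hence $f_x=f$, and substituting gives
\[
\delta(x)=\Psi_{n-1}-\Psi_n .
\]
Let $Dh=(\nabla h(X_i))_{i\le n}$, so that $\Gamma_n=D^*D$ and $U=Df$. Let $\Pi=D\Gamma_n^{-1}D^*$ be the orthogonal projection onto the range of $D$, and put $\iota z=(0,\dots,0,z)$. Define $k_j\in\Q$ by $\langle k_j,h\rangle=u_j^\top H_h(x)\nabla f(x)$. The derivative \eqref{eq:df} for $i=n$ equals $-\Gamma_n^{-1}(D^*\iota H_fu_j+k_j)$. So the covariant derivative of $U$ in the direction $\iota u_j$ is the orthogonal sum
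\[
(I-\Pi)\,\iota H_fu_j-D\Gamma_n^{-1}k_j .
\]
The norm of the first term is the distance from $\iota H_fu_j$ to the range of $D$, which is $|H_fu_j|_x$. For the second term, let $\psi_a$ be orthonormal eigenvectors of $\Gamma_{n-1}$ with eigenvalues $\lambda_a$. The map $h\mapsto H_h(x)\nabla f(x)$ has rank at most $d$ and norm at most $5|\nabla f(x)|\le5\sqrt\delta$. Thus
\[
\sum_j\langle k_j,\Gamma_n^{-1}k_j\rangle\le\sum_a\frac{|H_{\psi_a}(x)\nabla f(x)|^2}{\lambda_a}\le25\,\delta\Big(\frac1{\lambda_1}+\frac d{\lambda_2}\Big)\le25\kappa R\delta .
\]
Lemma \ref{lem:one} and exchangeability now give $\E|\nabla U|^2\lesssim\kappa n\,\E[R_{n-1}^6(\Psi_{n-1}-\Psi_n)]$.

Let $\cP$ be the orthogonal projection of $\Q$ onto its linear part or onto its quadratic part, and put $T_m=\tr(\cP\Gamma_m^{-1})$. Summing \eqref{eq:var} over an orthonormal basis of the range of $\cP$ gives, for every $m\ge Cd$,
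\begin{equation}\label{eq:master}
\E\|\cP(\tilde\theta_m-\theta)\|^2\lesssim\kappa m\,\E\big[R_{m-1}^6(T_{m-1}-T_m)\big]+\kappa\,\E T_m .
\end{equation}

\emph{Part (ii).} From now on $n\ge Cn_*$, so that $n\ge\kappa\ge d$. For $m,m'\in[n/3,n]$, Lemma \ref{lem:gram} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:bad}
n^4\,\E\big[(1+\lambda_1(\Gamma_{m'})^{-7})\mathbf 1_{G_m^c}\big]\le Cn^Ce^{-cn}\lesssim n^{-2}.
\end{equation}
Since $R_m\le1+2/\lambda_1(\Gamma_m)$ and $T_m\le N/\lambda_1(\Gamma_m)$, this bounds the contribution of $G_m^c$ to each expectation below.

Let $\varrho=\kappa^3+\kappa^4/d^2$ for the linear part and $\varrho=\kappa^2d^2+\kappa^4/d^2$ for the quadratic part. On $G_m$ we have $R_m\lesssim1+n_*/m\lesssim1$. For the linear part, $T_m$ is at most the sum of the $d$ largest eigenvalues of $\Gamma_m^{-1}$, so $mT_m\lesssim\kappa^3/d^2+\kappa^2$ on $G_m$. For the quadratic part, $mT_m\le m\tr\Gamma_m^{-1}\lesssim\kappa^3/d^2+\kappa^2+\kappa d^2$ on $G_m$, and the middle term is the geometric mean of the other two. In both cases $\kappa\,\E T_m\lesssim\varrho/n$. So \eqref{eq:master} becomes
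\begin{equation}\label{eq:tele}
\E\|\cP(\tilde\theta_m-\theta)\|^2\lesssim\kappa n\,\E[T_{m-1}-T_m]+\varrho/n,\qquad n/2<m\le n .
\end{equation}
Average over $m$. The first term telescopes, and convexity gives
\[
\E\|\cP(\bar\theta_n-\theta)\|^2\lesssim\kappa\,\E T_{\lfloor n/2\rfloor}+\varrho/n\lesssim\varrho/n .
\]

\emph{Part (iii).} Note that $\kappa^2/d\ge n_*/2$. Let $T^{(i)}$ be the analogue of $T_{n-1}$ with $X_i$ omitted. By \eqref{eq:tele} and exchangeability, it suffices to show that $\kappa\,\E\sum_i(T^{(i)}-T_n)\lesssim\varrho/n$. We always have $T^{(i)}\le T'+T''$, where $T'$ and $T''$ are computed from the first and the last $\lfloor n/2\rfloor$ observations.

Put $D_ih=\nabla h(X_i)$ and $E_i=\Gamma_n^{-1/2}D_i^*D_i\Gamma_n^{-1/2}$. Then $\sum_iE_i=I$ and
\[
T^{(i)}-T_n=\tr\big(\cP\,\Gamma_n^{-1/2}[(I-E_i)^{-1}-I]\,\Gamma_n^{-1/2}\big).
\]
Let $\psi$ be a first eigenvector of $\Gamma_n$, scaled so that $\sum_i|\nabla\psi(X_i)|^2=1$. Then
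\[
\|E_i\|_\op=\|D_i\Gamma_n^{-1}D_i^*\|_\op\le|\nabla\psi(X_i)|^2+9/\lambda_2(\Gamma_n).
\]
If $n\ge C\kappa^2/d$, the last term is at most $1/4$ on $G_n$. Hence $\|E_i\|_\op\le1/2$, and so $(I-E_i)^{-1}-I\preceq2E_i$, for all but at most three indices. Thus $\sum_i(T^{(i)}-T_n)\le2T_n+3(T'+T'')$ on $G_n$. Off $G_n$ we use the bound $n(T'+T'')$ and \eqref{eq:bad}.

\emph{Part (iv).} By \eqref{eq:tilde}, with $f=\Gamma_n^{-1}\ell$,
\[
\langle\ell,\tilde\theta_n-\hat\theta_n\rangle=\sum_a\sum_i\big[\nabla\varphi_a^\top H_f\nabla\varphi_a+\nabla\varphi_a^\top H_{\varphi_a}\nabla f\big](X_i).
\]
For $\|\ell\|=1$ and $\lambda_1=\lambda_1(\Gamma_n)$ we have $|D\varphi_a|=1$, $\|f\|\le\lambda_1^{-1}$, $\|\varphi_a\|\le\lambda_1^{-1/2}$ and $|Df|\le\lambda_1^{-1/2}$. Therefore
\begin{equation}\label{eq:diff}
\|\tilde\theta_n-\hat\theta_n\|\le10N/\lambda_1(\Gamma_n).
\end{equation}
This is at most $C\kappa^3/n$ on $G_n$, and \eqref{eq:bad} gives the first bound.

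Next, $\hat\theta_n-\theta=-\Gamma_n^{-1}\xi$, where $\langle\xi,h\rangle=\sum_i\mathcal{A}_\theta h(X_i)$. Bochner's identity and \eqref{eq:BM} give $\E(\mathcal{A}_\theta h)^2\lesssim\kappa\,\E|\nabla h|^2$. The map $h\mapsto\nabla h(x)$ has rank at most $d$ and norm at most $3$. Summing over an orthonormal basis therefore gives $\E\|\xi\|^2\lesssim n\kappa d$. On $G_n$ we multiply this by $\lambda_1^{-2}\lesssim\kappa^6/(n^2d^4)$. Off $G_n$ we use $\|\xi\|\lesssim n\kappa$ and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The minimax risk is nonincreasing in $n$, so we may assume $n\ge n_*$. We regard any quadratic polynomial as an element of $\Q$ by subtracting a constant. Let $r=\kappa/2$ and $\theta_0(x)=rx_1$, and let $\cP$ be as above.

\emph{Reduction.} We use Assouad's method \cite[Chapter 2]{Tsy}. Let $f_1,\dots,f_J\in\Q$ be such that the $\cP f_j$ are orthogonal with norms at least $c$. For $s\in\{-1,1\}^J$ put $\theta_s=\theta_0+\varepsilon\sum_js_jf_j$. Suppose that at least three quarters of the vertices $s$, called admissible, satisfy $\theta_s\in\Theta_\kappa$. Suppose also that $\Var_\theta f_j\le1/(4n\varepsilon^2)$ on each segment joining two admissible vertices that differ only in coordinate $j$.

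The sample laws at the ends of such a segment have Kullback-Leibler divergence at most $1/2$. By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1/2$. For each $j$, at least half of the edges in direction $j$ have two admissible ends. An estimator of $\cP(\theta-\theta_0)$ gives a guess of $s_j$, namely the sign of its inner product with $\cP f_j$, and each wrong guess adds at least $c\varepsilon^2$ to the squared error. Averaging over admissible $s$ shows that the maximal risk is at least $cJ\varepsilon^2$.

We apply this to three families, with a small absolute constant $c_1$:
\[
\begin{array}{l|c|c|c}
\text{functions}&\text{variance bound}&\varepsilon&\text{order of }J\varepsilon^2\\\hline
(x_1-m)^2&Cd^2/\kappa^4&c_1\kappa^2/(d\sqrt n)&\kappa^4/(d^2n)\\
(x_1-m)x_j,\ \ j\ge2&Cd/\kappa^3&c_1\kappa^{3/2}/\sqrt{dn}&\kappa^3/n\\
x_jx_k,\ \ 2\le j<k&C/\kappa^2&c_1\kappa/\sqrt n&\kappa^2d^2/n
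\end{array}
\]
Here $m=\E_{\theta_0}x_1$, and we show below that $m\ge1/3$. The first two families have linear parts $-2me_1$ and $-me_j$, and they give the bound for $\mu$. The first and third give the bound for $A$. The third is empty for $d=2$, but then $\kappa^2d^2\lesssim\kappa^4/d^2$. It remains to verify admissibility and the variance bounds.

\emph{The first two families.} For the vMF distribution with concentration $t$, the mean of the axial coordinate is the Bessel ratio $m(t)=\mathcal I_{d/2}(t)/\mathcal I_{d/2-1}(t)$. Its variance is $m'(t)=1-m(t)^2-(d-1)m(t)/t$ \cite{MJ}. Amos' inequality \cite{Amos} states that
\[
m(t)\ge\frac t{q(t)},\qquad q(t)=\frac{d-1}2+\sqrt{t^2+\frac{(d+1)^2}4}.
\]
Hence $m=m(r)\ge r/(r+d)\ge1/3$. Substituting the inequality into the formula for $m'$ gives $m'(t)\le d/q(t)^2\le d/t^2$.

The Hessian of the vMF log-normalising constant at a parameter of length $t$ has eigenvalues $m'(t)$ and $m(t)/t\le1/t$. Taylor's formula therefore gives, for $|z|\le r/2$ and $|t|\le r/2$,
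\[
\log\E_{\theta_0}e^{z^\top(x-me_1)}\lesssim|z|^2/\kappa,\qquad\log\E_{\theta_0}e^{t(x_1-m)}\lesssim dt^2/\kappa^2 .
\]
The first bound extends to all $z$ because $|x-me_1|\le2$. So, under $\theta_0$, the vector $x-me_1$ is sub-Gaussian with variance proxy $C/\kappa$, and $\|x_j\|_8\lesssim\kappa^{-1/2}$ for $j\ge2$. Taking $t=\pm r/(2\sqrt d)$ in the second bound gives $\|x_1-m\|_8\lesssim\sqrt d/\kappa$.

In both families, every $\theta$ in the convex hull of the $\theta_s$ equals $\theta_0+h$ with
\[
h(x)=(x_1-m)\,\beta^\top(x-me_1),\qquad|\beta|\le\varepsilon\sqrt J\le c_1\kappa ,
\]
where we used $n\ge n_*$. For small $c_1$ we have $\theta\in\Theta_\kappa$, and the sub-Gaussian bound gives $\E_{\theta_0}e^{2|h|}\le2$. Thus $p_\theta/p_{\theta_0}$ is bounded in $L^2(p_{\theta_0})$, and $\Var_\theta f\lesssim(\E_{\theta_0}f^4)^{1/2}$ for every $f$. The first two variance bounds follow from the eighth moments above.

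\emph{The third family.} A symmetric random sign matrix of size at most $d$ with zero diagonal has operator norm at most $C\sqrt d$ with probability at least $3/4$ \cite[Chapter 4]{Ver}. Call these sign patterns admissible. Since $n\ge d$ and $c_1$ is small, on segments between admissible vertices we have $\theta(x)=rx_1+x^\top Ax$ with $Ae_1=0$ and $\|A\|_\op\le\kappa/16$.

For a unit vector $u\perp e_1$, let $\Omega$ be differentiation along the rotation field $x_1u-(u^\top x)e_1$. Then
\[
\Omega\theta=2x_1u^\top Ax-r\,u^\top x,\qquad|\Omega^2\theta|\lesssim\kappa .
\]
Integration by parts gives $\E_\theta(\Omega\theta)^4=-3\,\E_\theta[(\Omega\theta)^2\,\Omega^2\theta]$, so $\|\Omega\theta\|_4\lesssim\sqrt\kappa$ under $p_\theta$. Consequently $S=\sup_u\|u^\top x\|_4$ satisfies $\kappa S/2\le C\sqrt\kappa+\kappa S/8$. Hence $S\lesssim\kappa^{-1/2}$ and $\Var_\theta(x_jx_k)\le S^4\lesssim\kappa^{-2}$.
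\end{proof}

\end{document}
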